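# A Measure-Free Proof of the Rank Equivalence in Set Membership Identification of Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns the identification of single-output switched linear systems with a known number of subsystems and bounded noise. Ozay, Lagoa and Sznaier proved that an admissible noise sequence can give the embedded data matrix a nontrivial right null space exactly when a moment relaxation can, and that every null vector of the relaxation comes from admissible noise. Their proof invokes the solution of the truncated moment problem on an interval. We give a self-contained proof for every number of subsystems and every noise bound. It consists of one induction on the degree of a polynomial, followed by the intermediate value theorem. It uses no measures, convex duality or factorization over the complex numbers. Their result on sensor failures follows in one line.

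*Key words:* System identification, hybrid systems, moment relaxations, nonnegative polynomials.

## 1 Introduction and Motivation

In the algebraic approach to hybrid system identification [11], the subsystems are read off from a null vector of a matrix built from the data. With bounded noise, the entries of this matrix are polynomials in the unknown noise samples. Ozay, Lagoa and Sznaier [7] replace each power of each sample by a new variable and constrain these variables by linear matrix inequalities (LMIs). Their main result [7, Theorem 2] says that this relaxation creates no spurious null vectors.

The proof in [7] is brief because its difficult step is quoted: by [3, Theorems III.2.3 and III.2.4], the LMIs guarantee a representing measure. A standard proof of that fact has two parts [9, Chapters 3 and 10]. The first represents polynomials that are nonnegative on an interval as weighted sums of squares with sharp degree bounds, which is a weak form of the Markov–Lukács theorem. The second passes from a positive functional to a measure. The second part can be bypassed, as is familiar from univariate semidefinite programming [6], but the first remains. Its usual proofs rest on factorization over the complex numbers, either directly [9,10] or after a change of variable that sends the interval to a half-line [1,8].

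Here we remove both the measure and the factorization. The proof rests on the identity

$$p=\lambda(\epsilon+x)+\lambda(\epsilon-x)+g\,h, \tag{1}$$

where $2\epsilon\lambda$ is the minimum of $p$ on $[-\epsilon,\epsilon]$ and $g$ is a linear or quadratic factor vanishing at a minimizer. Iterating (1) produces exactly the polynomials that the LMIs test.

The ingredients have precedents. Subtracting the minimum and dividing out a double root is a known way to obtain sums of squares on the real line; Schweighofer's algorithm [5, Section 3] refines it. Writing a constant as a multiple of $(\epsilon+x)+(\epsilon-x)$ is degree elevation in the Bernstein basis. The representation obtained in Lemma 1 is classical, and is closely related to the description of extreme nonnegative polynomials in [2,4]. The row-by-row reduction and the easy direction of the theorem follow [7]. Our contribution is to combine these ideas into a short and complete proof.

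Section 2 fixes notation and rewrites the LMIs. Section 3 states and proves the theorem, Section 4 treats sensor failures, Section 5 works an example, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

Fix an integer $s\ge1$ and a real number $\epsilon\ge0$, and put $\mathcal X=[-\epsilon,\epsilon]$. All polynomials have real coefficients. The vector $\nu_s(\mathbf z)$ lists the $D=\binom{n+s-1}{s}$ monomials of degree $s$ in $\mathbf z\in\mathbb R^n$, and $\mathbf e_1$ is the first coordinate vector. As in [7], a matrix is *rank deficient* when its right null space is nontrivial.

### 2.2 The moment constraints

Given $\mathbf m=(m_1,\dots,m_s)$, set $m_0=1$. Let $L_{\mathbf m}$ be the linear functional on polynomials of degree at most $s$ with $L_{\mathbf m}(x^j)=m_j$, and let

$$\mathbf M(i,i+2j)=[m_{i+\alpha+\beta}]_{\alpha,\beta=0}^{j}.$$

We call $\mathbf m$ *admissible* if it satisfies the LMIs of [7]:

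$$\epsilon\,\mathbf M(0,2k)\pm\mathbf M(1,2k+1)\succeq0\qquad\text{if } s=2k+1, \tag{2}$$

$$\mathbf M(0,2k)\succeq0,\quad \epsilon^2\mathbf M(0,2k-2)-\mathbf M(2,2k)\succeq0\qquad\text{if } s=2k. \tag{3}$$

**Definition 1** *A $d$-block is a polynomial $(\epsilon+x)^i(\epsilon-x)^jq(x)^2$, where $i,j,\ell$ are nonnegative integers, $i+j+2\ell=d$, and $\deg q\le\ell$.*

Blocks are nonnegative on $\mathcal X$, and a $d$-block times a $d'$-block is a $(d+d')$-block.

Absorbing even powers into $q$, we may always take $i,j\in\{0,1\}$. For $s=2k+1$, the $s$-blocks are therefore the polynomials $(\epsilon\pm x)q^2$ with $\deg q\le k$. For $s=2k$, they are $q^2$ with $\deg q\le k$ and $(\epsilon^2-x^2)q^2$ with $\deg q\le k-1$. If $\deg q\le j$ and $\mathbf q$ is the coefficient vector of $q$, then $\mathbf q^T\mathbf M(i,i+2j)\mathbf q=L_{\mathbf m}(x^iq^2)$. Thus (2) and (3) say precisely that

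$$\mathbf m\text{ is admissible}\iff L_{\mathbf m}(w)\ge0\ \text{ for every $s$-block } w. \tag{4}$$

## 3 Set Membership Identification without Representing Measures

### 3.1 Algebraic formulation

Consider the switched model

$$y_t=\sum_{j=1}^{n_a}a_j(\sigma_t)y_{t-j}+\sum_{j=1}^{n_c}c_j(\sigma_t)u_{t-j}+\eta_t,\qquad t=t_0,\dots,T,$$

with scalar input $u_t$, scalar output $y_t$, mode $\sigma_t\in\{1,\dots,s\}$ and noise $\eta_t\in\mathcal X$. Put

$$\mathbf r_t=[-y_t,y_{t-1},\dots,y_{t-n_a},u_{t-1},\dots,u_{t-n_c}]^T\in\mathbb R^n.$$

Each vector $\mathbf r_t+\eta_t\mathbf e_1$ lies on one of $s$ hyperplanes. The product of their linear forms gives a null vector of the matrix $\mathbf V_s(\mathbf r,\boldsymbol\eta)$ whose row $t$ is $\nu_s(\mathbf r_t+\eta_t\mathbf e_1)^T$. This motivates the problem

$$\text{minimize }\operatorname{rank}\mathbf V_s(\mathbf r,\boldsymbol\eta)\quad\text{subject to }\|\boldsymbol\eta\|_\infty\le\epsilon. \tag{5}$$

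From now on $\mathbf m=(\mathbf m^{(t)})_t$ may also denote a family of vectors, one for each time, and it is admissible if each $\mathbf m^{(t)}$ is. Replacing every power $\eta_t^j$ in $\mathbf V_s(\mathbf r,\boldsymbol\eta)$ by $m_j^{(t)}$ gives a matrix $\tilde{\mathbf V}_s(\mathbf r,\mathbf m)$ and the relaxed problem

$$\text{minimize }\operatorname{rank}\tilde{\mathbf V}_s(\mathbf r,\mathbf m)\quad\text{subject to }\mathbf m\text{ admissible}. \tag{6}$$

These are problems (18) and (19) of [7]. No assumption on the data is needed below.

### 3.2 The equivalence theorem

The first lemma contains the main step.

**Lemma 1** *Let $\epsilon>0$. Every polynomial $p$ of degree at most $d$ that is nonnegative on $\mathcal X$ is a sum of $d$-blocks.*

*Proof:* We use induction on $d$. For $d=0$, a nonnegative constant is a square. Let $d\ge1$, let $a$ minimize $p$ on $\mathcal X$, and put

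$$\lambda=\frac{p(a)}{2\epsilon}\ge0,\qquad g=\begin{cases}\epsilon+x&\text{if }a=-\epsilon,\\ \epsilon-x&\text{if }a=\epsilon,\\ (x-a)^2&\text{if }|a|<\epsilon.\end{cases}$$

Then $g$ divides $p-p(a)$; in the last case this holds because $p'(a)=0$. Writing $p-p(a)=gh$ gives (1). Since $g>0$ on $\mathcal X\setminus\{a\}$, we have $h\ge0$ there, and hence on $\mathcal X$ by continuity.

By induction, $\lambda$ is a sum of $(d-1)$-blocks, and $h$, unless it is zero, is a sum of $(d-\deg g)$-blocks. Since $\epsilon\pm x$ are $1$-blocks and $g$ is a $(\deg g)$-block, each term of (1) is a sum of $d$-blocks. □

**Lemma 2** *If $(m_1,\dots,m_s)$ is admissible and $\deg p\le s$, then $L_{\mathbf m}(p)=p(\eta)$ for some $\eta\in\mathcal X$.*

*Proof:* Let $\epsilon>0$. By Lemma 1, both $p-\min_{\mathcal X}p$ and $\max_{\mathcal X}p-p$ are sums of $s$-blocks. From (4) and $L_{\mathbf m}(1)=1$ we get

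$$\min_{\mathcal X}p\le L_{\mathbf m}(p)\le\max_{\mathcal X}p,$$

and the intermediate value theorem supplies $\eta$.

If $\epsilon=0$, the LMIs force $m_1=\dots=m_s=0$, so $\eta=0$ works. Indeed, (2) gives $\mathbf M(1,s)=0$. Under (3), the matrix $\mathbf M(2,s)\preceq0$ is a principal submatrix of $\mathbf M(0,s)\succeq0$, so it vanishes, and then $m_1^2\le m_2=0$. □

We can now prove [7, Theorem 2]. Its null space assertion is the case of (i) in which $\mathbf m$ is optimal and $\tilde{\mathbf V}_s(\mathbf r,\mathbf m)\mathbf c=\mathbf 0$.

**Theorem 1** *Let $s\ge1$ and $\epsilon\ge0$, and let the data $\mathbf r$ be arbitrary.*

*(i) For every admissible $\mathbf m$ and every $\mathbf c\in\mathbb R^D$, there is a noise sequence $\boldsymbol\eta$ with $\|\boldsymbol\eta\|_\infty\le\epsilon$ and*

$$\mathbf V_s(\mathbf r,\boldsymbol\eta)\,\mathbf c=\tilde{\mathbf V}_s(\mathbf r,\mathbf m)\,\mathbf c.$$

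*In particular, if $\mathbf c$ is a null vector of $\tilde{\mathbf V}_s(\mathbf r,\mathbf m)$, it is a null vector of $\mathbf V_s(\mathbf r,\boldsymbol\eta)$.*

*(ii) If $\boldsymbol\eta^*$ is optimal for (5) and $\mathbf m^*$ is optimal for (6), then $\mathbf V_s(\mathbf r,\boldsymbol\eta^*)$ is rank deficient if and only if $\tilde{\mathbf V}_s(\mathbf r,\mathbf m^*)$ is.*

*Proof:* (i) The polynomial $p_t(x)=\mathbf c^T\nu_s(\mathbf r_t+x\mathbf e_1)$ has degree at most $s$. Entry $t$ of the claimed identity reads $p_t(\eta_t)=L_{\mathbf m^{(t)}}(p_t)$. Choose each $\eta_t$ by Lemma 2.

(ii) Put $m_j^{(t)}=(\eta_t^*)^j$. Then $L_{\mathbf m^{(t)}}$ is evaluation at $\eta_t^*\in\mathcal X$, so $\mathbf m$ is admissible by (4), and $\tilde{\mathbf V}_s(\mathbf r,\mathbf m)=\mathbf V_s(\mathbf r,\boldsymbol\eta^*)$. Hence

$$\operatorname{rank}\tilde{\mathbf V}_s(\mathbf r,\mathbf m^*)\le\operatorname{rank}\mathbf V_s(\mathbf r,\boldsymbol\eta^*),$$

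which proves one implication. Conversely, suppose $\tilde{\mathbf V}_s(\mathbf r,\mathbf m^*)\mathbf c=\mathbf 0$ with $\mathbf c\ne\mathbf 0$. By (i), $\mathbf V_s(\mathbf r,\boldsymbol\eta)\mathbf c=\mathbf 0$ for some feasible $\boldsymbol\eta$. Therefore

$$\operatorname{rank}\mathbf V_s(\mathbf r,\boldsymbol\eta^*)\le\operatorname{rank}\mathbf V_s(\mathbf r,\boldsymbol\eta)<D.\qquad\square$$

**Remark 1** Part (i) also applies to approximate null vectors, such as those returned by a numerical solver: the relaxed residual is reproduced exactly by a feasible noise sequence. The argument of [7] would give this as well. As there, the noise sequence may depend on $\mathbf c$, and the two optimal ranks are not asserted to be equal.

**Remark 2** Lemma 2 cannot be avoided, because [7, Theorem 2] implies it. Take $n_c\ge1$, $y_t\equiv0$ and $u_t\equiv1$. The entries of $\nu_s(\mathbf r_t+x\mathbf e_1)$ then include $1,x,\dots,x^s$. Using the same admissible vector $(m_1,\dots,m_s)$ at every time gives rank one, which is optimal since one column consists of ones. Choose $\mathbf c$ so that $p_t=p-L_{\mathbf m}(p)$. The null space assertion now gives $\eta\in\mathcal X$ with $p(\eta)=L_{\mathbf m}(p)$.

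### 3.3 Comparison with earlier proofs

Table 1 lists the steps that lead from the LMIs to Lemma 2 when quoted results are expanded into their standard proofs. The step from Lemma 2 to the theorem is the same in every case.

| Route | Steps |
|---|---|
| Representing measure [7], expanded as in [9] | One of the next two routes; construction of a measure; mean value theorem for integrals |
| Direct factorization [9,10] | Fundamental theorem of algebra; a representation for each type of factor; multiplication of the representations with control of degrees |
| Goursat transform [8], [1, Lemma 2] | Transfer to a half-line; factorization there; transfer back, separately for each parity |
| This note | Induction on identity (1) |

*Table 1. Routes from the LMIs to Lemma 2.*

The saving comes from choosing the root. A factorization must handle all roots of $p$, including complex roots and real roots on either side of $\mathcal X$. Subtracting the minimum creates a root inside $\mathcal X$, and the corresponding factor is already a block. In the induction, the condition $i+j+2\ell=d$ tracks degree and parity together, so even and odd degrees need no separate treatment. The only analytic facts used are the extreme and intermediate value theorems and the vanishing of the derivative at an interior minimum.

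## 4 Handling Sensor Failures

To allow for faulty measurements, [7, Section 4] adds to $\tilde{\mathbf V}_s$ a matrix $\mathbf E$ and minimizes the number of its nonzero rows. The corresponding result, [7, Theorem 4], is the following statement applied to an optimal pair $(\mathbf m,\mathbf E)$ and the recorded data.

**Corollary 1** *Let $\mathbf m$ be admissible and suppose $(\tilde{\mathbf V}_s(\mathbf r,\mathbf m)+\mathbf E)\mathbf c=\mathbf 0$. Then there is $\boldsymbol\eta$ with $\|\boldsymbol\eta\|_\infty\le\epsilon$ such that $\nu_s(\mathbf r_t+\eta_t\mathbf e_1)^T\mathbf c=0$ whenever row $t$ of $\mathbf E$ is zero.*

*Proof:* Theorem 1(i) gives a feasible $\boldsymbol\eta$ with $\mathbf V_s(\mathbf r,\boldsymbol\eta)\mathbf c=-\mathbf E\mathbf c$. □

## 5 An Illustrative Example

Take $s=3$, $\epsilon=1$ and $p=x^3+2x^2+1$. The minimum of $p$ on $\mathcal X$ is $1$, attained at the interior point $0$, and $p-1=x^2(x+2)$. The quotient $x+2$ has minimum $1$ at the endpoint $-1$. For this quotient, (1) reads

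$$x+2=\tfrac12(1+x)+\tfrac12(1-x)+(1+x).$$

Hence $p-1=\tfrac32(1+x)x^2+\tfrac12(1-x)x^2$, a sum of $3$-blocks, and

$$L_{\mathbf m}(p)-1=\tfrac32(m_2+m_3)+\tfrac12(m_2-m_3).$$

The numbers $m_2\pm m_3$ are diagonal entries of the two matrices in (2), so $L_{\mathbf m}(p)\ge1$ for every admissible $\mathbf m$. Thus, if $p_t=p$ in some row, that row cannot be made to vanish by a feasible noise value or by admissible moments.

## 6 Conclusions

We proved the rank equivalence of [7], together with its null space assertion and its extension to sensor failures, directly from the LMIs. The LMIs state that a linear functional is nonnegative on blocks, and a single induction writes every polynomial of degree at most $s$ that is nonnegative on the noise interval as a sum of blocks. The functional therefore sends each polynomial of degree at most $s$ to one of its values on that interval, and this is all the equivalence requires.
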